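# A Short Proof of the PAC-Bayes Bounds for Gibbs Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two risk bounds of Lever, Laviolette and Shawe-Taylor for the Gibbs posterior. One induction on the sample replaces the distribution-dependent prior, the PAC-Bayes theorem and the estimate of the divergence. The resulting constants are smaller than those originally stated, and the leading constant in the relative entropy bound is optimal.

## 1 Introduction

Our starting point is the main result of Lever, Laviolette and Shawe-Taylor (2010, Theorem 3). It concerns a classifier drawn with weight exponentially decreasing in its empirical risk. For a sample of size $m$ and inverse temperature $\gamma$, it shows that the divergence term in the PAC-Bayes bounds of Seeger and of Catoni can be replaced by an explicit function of $\gamma/\sqrt m$ and the confidence level, up to a logarithm of $m$, whatever the hypothesis class.

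The original proof follows Catoni (2007) in introducing a prior defined by the true risk. It bounds the divergence from this prior by two generalization gaps, and bounds those gaps in turn by the PAC-Bayes theorem and Pinsker's inequality. It then solves the resulting quadratic inequality for the divergence and substitutes back into the PAC-Bayes theorem, with a union bound for the second statement.

We use none of these steps. Our single lemma (Lemma 1) is an induction in which the last example is either deleted or absorbed into the reference measure. It rests on two facts: a $[0,1]$-valued variable has variance at most $1/4$, and a geometric mean is at most the corresponding arithmetic mean. Both bounds (Theorem 1) then follow from the inequalities of Jensen and Markov and the two binomial computations that also underlie the PAC-Bayes bounds.

The argument also closes a gap. The original proof loses a factor $\sqrt2$ when it applies Pinsker's inequality, and its estimate of the divergence is false with the printed constants (Appendix A). The journal version (Lever et al., 2013) has $\gamma^2/(2m)$ in place of the printed $\gamma^2/(4m)$. We obtain $\gamma^2/(8m)$, and in particular prove the theorem as first stated.

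We turn to other earlier work. Dziugaite and Roy (2018) give a route through differential privacy, max-information and the PAC-Bayes theorem, which yields $2\gamma^2/m$. Bounding an exponential moment directly under the Gibbs posterior, as we do, is the strategy of Rivasplata et al. (2020) and Maurer (2024). Maurer's argument is the closest to ours, and the simplest we know for bounds of this order. It shows that the log-density has bounded differences, compares the density with its geometric mean, and invokes the martingale estimate behind McDiarmid's inequality. It is applied there to additive and Bernstein-type bounds. Our induction does the work of all three steps and invokes no concentration inequality. A very short argument of Maurer (2025) gives a relative entropy bound with penalty $\gamma$, which is weaker in order when $\gamma\ll m$.

Several ingredients of Lemma 1 are known. The variance computation is that of Hoeffding (1963). Its consequence (5) is equivalent to the Rényi divergence bound for the exponential mechanism (Cesar & Rogers, 2021). Fractional moments like (4) arise in generalization bounds based on Rényi divergence and Sibson's information (Bégin et al., 2016; Esposito et al., 2021). Induction on coordinates, interpolating between two instances of the hypothesis, is familiar from Talagrand (1995). What is new, to our knowledge, is the step that deletes or absorbs an example.

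## 2 Preliminaries

Let $\mathcal S=(z_1,\dots,z_m)$ be drawn i.i.d. from a distribution $D$ on $\mathcal Z=\mathcal X\times\{-1,+1\}$, and let $\mathcal H$ be a class of classifiers. For $z=(x,y)$ put $\ell(h,z):=\mathbf 1\{h(x)\ne y\}$. All functions are assumed jointly measurable. Write

$$\mathrm{risk}(h):=\mathbb E_{z\sim D}\,\ell(h,z),\qquad \widehat{\mathrm{risk}}_{\mathcal S}(h):=\frac1m\sum_{i=1}^m\ell(h,z_i).$$

For a distribution $Q$ on $\mathcal H$, the averages of these quantities over $h\sim Q$ are denoted $\mathrm{risk}(G_Q)$ and $\widehat{\mathrm{risk}}_{\mathcal S}(G_Q)$. We also need

$$\mathrm{kl}(q,p):=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},\qquad \xi(m):=\sum_{j=0}^m\binom mj\Big(\frac jm\Big)^j\Big(1-\frac jm\Big)^{m-j}.$$

With the usual conventions at the endpoints, $\mathrm{kl}$ is jointly convex on $[0,1]^2$ and $2\le\xi(m)\le m+1$.

Given $\gamma\ge0$ and a reference measure $\mu$ on $\mathcal H$, the *Gibbs posterior* is the probability measure

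$$Q(dh)\propto e^{-\gamma\,\widehat{\mathrm{risk}}_{\mathcal S}(h)}\mu(dh). \tag{1}$$

The exponent is bounded, so (1) is defined exactly when $\mu$ is finite and nonzero. We may therefore take $\mu$ to be a probability measure.

The theorem of Lever et al. (2010) reads as follows. For $\delta\in(0,1]$, $C>0$ and $C^\star:=C/(1-e^{-C})$, each of the inequalities

$$\mathrm{kl}\big(\widehat{\mathrm{risk}}_{\mathcal S}(G_Q),\mathrm{risk}(G_Q)\big)\le\frac1m\left(\frac{\gamma}{\sqrt m}\sqrt{\ln\frac{\xi(m)}\delta}+\frac{\gamma^2}{4m}+\ln\frac{\xi(m)}\delta\right), \tag{2}$$

$$\mathrm{risk}(G_Q)\le C^\star\,\widehat{\mathrm{risk}}_{\mathcal S}(G_Q)+\frac{C^\star}{Cm}\left(\frac{\gamma}{\sqrt m}\sqrt{\ln\frac{2\xi(m)}\delta}+\frac{\gamma^2}{4m}+\ln\frac2\delta\right) \tag{3}$$

holds with probability at least $1-\delta$ over $\mathcal S$.

### 2.1 Removing One Example at a Time

Fix $\beta\ge0$. For a probability measure $\pi$ on $\mathcal H$ and a sample $\mathcal S=(z_1,\dots,z_k)$ of any size, define the probability measure

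$$\pi_{\mathcal S}(dh)\propto e^{-\beta\sum_{i=1}^k\ell(h,z_i)}\,\pi(dh).$$

Thus $Q=\mu_{\mathcal S}$ when $k=m$ and $\beta=\gamma/m$. The following lemma transfers a moment bound for each fixed classifier to a classifier drawn from $\pi_{\mathcal S}$.

**Lemma 1.** *Let $\theta\in(0,1)$ and $c:=\exp\frac{\theta\beta^2}{8(1-\theta)}$. For every $k\ge0$, every probability measure $\pi$ on $\mathcal H$, and every $F:\mathcal H\times\mathcal Z^k\to(0,\infty]$ with $\mathbb E_{\mathcal S\sim D^k}F(h,\mathcal S)\le1$ for all $h$,*

$$\mathbb E_{\mathcal S\sim D^k}\,\mathbb E_{h\sim\pi_{\mathcal S}}\big[F(h,\mathcal S)^\theta\big]\le c^k. \tag{4}$$

*Proof.* We use induction on $k$, for all $\pi$ and $F$ at once. If $k=0$ then $F\le1$, which gives (4).

For $k\ge1$ write $\mathcal S=(\mathcal T,z)$, where $z$ is the last example, and set

$$w_t(h):=\frac{e^{-t\ell(h,z)}}{\mathbb E_{g\sim\pi_{\mathcal T}}\,e^{-t\ell(g,z)}},\qquad\text{so that}\quad \pi_{\mathcal S}=w_\beta\,\pi_{\mathcal T}.$$

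The second derivative of $\ln w_t(h)$ in $t$ is minus the variance of $\ell(\cdot,z)$ under $w_t\pi_{\mathcal T}$, so it is at least $-1/4$. Hence $t\mapsto\ln w_t(h)+t^2/8$ is convex, and it vanishes at $0$. Its value at $\beta$ is therefore at most $1-\theta$ times its value at $\tau:=\beta/(1-\theta)$. That is,

$$w_\beta\le c\,w_\tau^{1-\theta}. \tag{5}$$

Let $\bar F(h,\mathcal T):=\mathbb E_zF(h,(\mathcal T,z))$, which satisfies the hypothesis of the lemma for $k-1$.¹ By (5) and the weighted arithmetic-geometric mean inequality,

$$w_\beta F^\theta\le c\,\bar F^\theta\Big(\frac F{\bar F}\Big)^{\theta}w_\tau^{1-\theta}\le c\,\bar F^\theta\Big(\theta\,\frac F{\bar F}+(1-\theta)\,w_\tau\Big).$$

Average this over $h\sim\pi_{\mathcal T}$ and over the independent variables $\mathcal T$ and $z$. In the first term on the right only $F$ depends on $z$, and $\mathbb E_z[F/\bar F]=1$. In the second, $w_\tau\pi_{\mathcal T}=(\pi^z)_{\mathcal T}$, where $\pi^z(dh)\propto e^{-\tau\ell(h,z)}\pi(dh)$ is a probability measure that does not depend on $\mathcal T$. Thus

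$$\mathbb E_{\mathcal S}\mathbb E_{h\sim\pi_{\mathcal S}}F^\theta\le c\,\theta\,\Big[\mathbb E_{\mathcal T}\mathbb E_{h\sim\pi_{\mathcal T}}\bar F^\theta\Big]+c\,(1-\theta)\,\mathbb E_z\Big[\mathbb E_{\mathcal T}\mathbb E_{h\sim(\pi^z)_{\mathcal T}}\bar F^\theta\Big].$$

Each bracket is at most $c^{k-1}$, by the induction hypothesis for $\pi$ and for $\pi^z$ respectively. □

¹ In particular, $\bar F$ is finite outside a $\pi\otimes D^{k-1}$-null set. We may ignore that set, since every measure on $\mathcal H$ in the proof has a density with respect to $\pi$.

## 3 Prediction with the Gibbs Posterior

### 3.1 The Case Without Regularization

We now apply Lemma 1 to two choices of $F$.

**Theorem 1.** *Let $Q$ be the Gibbs posterior (1), let $\delta\in(0,1]$ and $C>0$, and put*

$$B:=\left(\sqrt{\ln\frac1\delta}+\frac{\gamma}{\sqrt{8m}}\right)^2=\frac{\gamma}{\sqrt{2m}}\sqrt{\ln\frac1\delta}+\frac{\gamma^2}{8m}+\ln\frac1\delta.$$

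*Then*

$$\mathbb P_{\mathcal S}\left(\mathrm{kl}\big(\widehat{\mathrm{risk}}_{\mathcal S}(G_Q),\mathrm{risk}(G_Q)\big)\le\frac{B+\ln\xi(m)}m\right)\ge1-\delta, \tag{6}$$

$$\mathbb P_{\mathcal S}\left(\mathrm{risk}(G_Q)\le C^\star\,\widehat{\mathrm{risk}}_{\mathcal S}(G_Q)+\frac{C^\star B}{Cm}\right)\ge1-\delta. \tag{7}$$

*In particular, each of (2) and (3) holds with probability at least $1-\delta$.*

*Proof.* We may assume $\delta<1$. Write $p=\mathrm{risk}(h)$ and $\hat p=\widehat{\mathrm{risk}}_{\mathcal S}(h)$, and let $f(h,\mathcal S)$ be either of

$$f_1:=m\,\mathrm{kl}(\hat p,p)-\ln\xi(m),\qquad f_2:=m\big((1-e^{-C})p-C\hat p\big).$$

For fixed $h$ the variable $m\hat p$ is binomial, and two standard computations (Maurer, 2004; Catoni, 2007; Germain et al., 2009) give $\mathbb E_{\mathcal S}e^f\le1$. Indeed, for $0<p<1$,

$$\mathbb E_{\mathcal S}e^{f_1}=\frac1{\xi(m)}\sum_{j=0}^m\binom mjp^j(1-p)^{m-j}\Big(\frac{j/m}p\Big)^j\Big(\frac{1-j/m}{1-p}\Big)^{m-j}=1,$$

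while for $p\in\{0,1\}$ this expectation is $1/\xi(m)$. With $u:=(1-e^{-C})p$ we also have $\mathbb E_{\mathcal S}e^{f_2}=\big(e^u(1-u)\big)^m\le1$.

Put $a:=\sqrt{\ln(1/\delta)}$ and $b:=\gamma/\sqrt{8m}$. Jensen's inequality and Lemma 1, with $F=e^f$, $k=m$ and $\beta=\gamma/m$, give

$$\mathbb E_{\mathcal S}\,e^{\theta\,\mathbb E_{h\sim Q}f}\le\mathbb E_{\mathcal S}\mathbb E_{h\sim Q}\,e^{\theta f}\le e^{\theta b^2/(1-\theta)}.$$

Take $\theta=a/(a+b)$. By Markov's inequality, with probability at least $1-\delta$,

$$\mathbb E_{h\sim Q}f\le\frac{a^2}\theta+\frac{b^2}{1-\theta}=(a+b)^2=B.$$

(If $\gamma=0$ then $Q=\mu$, and the same conclusion follows with $\theta=1$ and Fubini's theorem in place of the lemma.)

For $f_1$ this gives (6) by convexity of $\mathrm{kl}$. For $f_2$ it gives (7) on dividing by $m(1-e^{-C})$. Finally, the bounds in (6) and (7) are term by term no larger than those in (2) and (3). □

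The coefficient $1/8$ of $\gamma^2/m$ in (6) cannot be lowered. Let the input be uniform on $\{1,\dots,N\}$ with label always $+1$, and let $\mu$ be uniform on all $2^N$ classifiers. As $N\to\infty$ with $m$ fixed, the sample inputs are distinct with probability tending to one. In that event $Q$ errs with probability $1/(1+e^{\gamma/m})$ on each sample point and with probability $1/2$ on every other point. So $m$ times the relative entropy in (6) converges in probability to

$$m\,\mathrm{kl}\Big(\frac1{1+e^{\gamma/m}},\frac12\Big)=\frac{\gamma^2}{8m}\Big(1+O\big(\gamma^2/m^2\big)\Big).$$

For $\gamma=m^{3/4}$, fixed $\delta<1$ and $m\to\infty$, this is asymptotic to $B+\ln\xi(m)$.

### 3.2 Regularization with a Fixed Penalty

Lever et al. (2010, Section 3.2) extend their theorem to posteriors with density proportional to $\exp(-\gamma\,\widehat{\mathrm{risk}}_{\mathcal S}(h)-\eta R(h))$, where the penalty $R$ does not depend on the sample. Such a posterior is (1) with reference measure $e^{-\eta R}\mu$, so Theorem 1 applies unchanged. Their separate results on sample-dependent penalties and Gaussian posteriors concern different algorithms and are not treated here.

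## A The Constants in the Original Argument

Nothing above depends on this appendix. Lemma 2 of Lever et al. (2010) asserts that, for $P(dh)\propto e^{-\gamma\,\mathrm{risk}(h)}\mu(dh)$, with probability at least $1-\delta$,

$$\mathrm{KL}(Q\|P)\le\frac\gamma{\sqrt m}\sqrt{\ln\frac{\xi(m)}\delta}+\frac{\gamma^2}{4m}. \tag{8}$$

Its proof uses the factor $1/(2\sqrt m)$ where Pinsker's inequality supplies $1/\sqrt{2m}$. The following example shows that (8) itself can fail, so the printed constants of (2) and (3) cannot be obtained through it.

Let the labels be fair coins, and let $\mathcal H$ consist of the two constant classifiers $h_+$ and $h_-$, with $\mu(h_-)/\mu(h_+)=e^{-95}$. Both have risk $1/2$, so $P=\mu$. Take $m=1000$, $\gamma=100$ and $\delta=2^{-1001}$. Since $\ln(\xi(m)/\delta)<701$, the right side of (8) is less than $87$.

With probability $2^{-1000}>\delta$ every label is $-1$. Then $Q(h_-)=1/(1+e^{-5})>0.99$. The entropy of $Q$ is at most $\ln2$, so

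$$\mathrm{KL}(Q\|P)\ge Q(h_-)\ln\frac1{P(h_-)}-\ln2>0.99\cdot95-\ln2>93.$$
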